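# Almost-Everywhere Consensus against a Malicious Majority on Sparse Broadcast Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient consensus in synchronous networks where a malicious node must send the same message to all of its neighbors. Detection schemes for this model can withstand a malicious majority, but their guarantees need degrees that grow with the number of adversaries. We show that bounded degree is enough if a small fraction of the normal nodes may be left out. For any fixed $\varepsilon,\gamma>0$, on every regular $n$-node graph with sufficiently good spectral expansion, a deterministic scheme tolerates any $(1-\varepsilon)n$ malicious nodes. All but $\gamma n$ normal nodes agree exactly on a vector that contains the true initial broadcasts of all but $\gamma n$ nodes. The nodes know the topology and use neither cryptography nor trusted agents. For fixed degree, the number of rounds and the message length are polynomial, while the local computation uses exhaustive search. On random $d$-regular graphs with large constant $d$, only $O(n/d)$ normal nodes are left out. No deterministic scheme tolerating $n/8$ malicious nodes can improve this by more than a factor $O(\log d)$.

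## 1 Introduction

In resilient consensus, agents must agree although some of them are controlled by an attacker. A Byzantine node may tell different things to different neighbors, and then even a complete network of $n$ nodes tolerates fewer than $n/3$ adversaries (Pease et al., 1980). A malicious node must broadcast one message to all of its neighbors, as in a wireless network. For $f$ malicious nodes, algorithms that discard extreme values need robust graphs (LeBlanc et al., 2013; Yuan and Ishii, 2022). Agreement of all normal nodes on the input of a normal node needs minimum degree $2f$, whatever the algorithm (Khan et al., 2019).

Yuan and Ishii (2021) took a different route, which they later extended to averaging (Yuan and Ishii, 2024). Their nodes relay what they hear, check their neighbors, and remove those that misbehave. Safety is measured against the initial values of all agents. This approach can work when most nodes are malicious, and a complete graph tolerates $f\le n-2$. In undirected networks with $f$ malicious nodes in total, however, their conditions force every degree to exceed $f$. One of their two schemes also relies on trusted mobile agents to share detection results. They suggested that relaying over more hops should weaken the requirements on the network.

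Our objective is to decide whether a network of *bounded degree* can withstand a malicious majority. In such a network the attacker can surround some normal nodes, so one asks for almost-everywhere agreement (Dwork et al., 1988). Upfal (1994) achieved this against a small constant fraction of Byzantine nodes, with exponential local computation. Bafna and Minzer (2025) gave efficient protocols, again for a small constant fraction. King et al. (2006) approach the fraction $1/3$ with polylogarithmic degree, and Augustine et al. (2025) tolerate $o(n/\log n)$ faults without knowledge of the topology. Corruption detection on expanders requires a truthful majority (Alon et al., 2020).

A faulty majority can be tolerated with signatures (Dolev and Strong, 1983). The closest result without cryptography is due to Considine et al. (2005). If *every* set of $b$ nodes shares a broadcast channel, then global broadcast with $h$ honest nodes is possible exactly when $2n/h<b+1$. In that model every node communicates directly with every other node.

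We prove that any fixed fraction of malicious nodes below one can be tolerated at bounded degree. Suppose that at least $\varepsilon n$ nodes are normal, and let $\gamma\le\varepsilon/20$. Suppose also that the network is a known regular graph whose nontrivial normalized eigenvalues have modulus at most $10^{-5}\varepsilon^2\gamma$. Then all but $\gamma n$ normal nodes can agree exactly on the initial broadcasts of the whole network, with at most $\gamma n$ wrong entries (Theorem 12). To our knowledge, no almost-everywhere agreement against a faulty majority was previously known at bounded degree without cryptography or trusted parties. The result concerns feasibility: communication is polynomial, but the constants are large and the local computation is not efficient.

We develop two schemes. Scheme 1 lets most nodes estimate what the whole network has broadcast. Voting cannot do this against a majority, so each node tests global claims against what it has heard itself. Scheme 2 turns the estimates into exact agreement. Its key lemma shows that the attacker can cast doubt on only a few nodes, however long the execution is.

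Several tools have earlier sources. The normal core and the search over explanations follow Upfal (1994). Our list-size bound is a Johnson-type argument, and our peeling argument is related to expander decoding (Sipser and Spielman, 1996). Looking for a gap among announced confidence levels comes from Considine et al. (2005), and rotating leaders from Berman et al. (1989).

Section 2 sets up the model. Sections 3 and 4 present the two schemes. Section 5 treats random networks and gives a lower bound, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries and Problem Setting

### 2.1 Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected $d$-regular graph with $\mathcal V=\{1,\dots,n\}$, and let $\mathcal N_i$ be the set of neighbors of $i$. A walk of length $r$ is a sequence $(v_0,\dots,v_r)$ of successively adjacent nodes, with repetitions allowed. For $S\subset\mathcal V$ and $\alpha>0$, put
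$$\mu_i(S)=|\mathcal N_i\cap S|/d,\qquad \Gamma_\alpha(S)=\{i:\mu_i(S)\ge\alpha\}.$$

Let $A$ be the adjacency matrix divided by $d$. Let $\lambda$ be its norm on the subspace orthogonal to the all-ones vector. The adjacency matrix has an eigenvalue at most $-1$, so $\lambda\ge1/d$. For vectors $a_1,\dots,a_n$ in a Euclidean space with mean $\bar a$, applying the definition of $\lambda$ to each coordinate gives
$$\sum_i\Big\|\frac1d\sum_{j\in\mathcal N_i}a_j-\bar a\Big\|^2\le\lambda^2\sum_j\|a_j\|^2. \tag{1}$$
In particular,
$$\sum_i\big(\mu_i(S)-|S|/n\big)^2\le\lambda^2|S|. \tag{2}$$

**Lemma 1.** *The following hold for $S\subset\mathcal V$.*

*(a) If $|S|\le\alpha n/2$, then $|\Gamma_\alpha(S)|\le4\lambda^2|S|/\alpha^2$.*

*(b) If $|S|\ge\alpha n$, then at most $4\lambda^2n/\alpha$ nodes have $\mu_i(S)<\alpha/2$, and at most $\lambda^2n/\alpha$ nodes have $\mu_i(S)=0$.*

*(c) A random walk of length $r$ from any fixed node stays in $S$ with probability at most $\sqrt n\,(|S|/n+\lambda)^r$.*

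**Proof:** Parts (a) and (b) follow from (2) by Markov's inequality. For (c), let $P$ be the coordinate projection onto $S$. The matrix $A$ is within $\lambda$ in norm of the averaging matrix, so $\|PAP\|\le|S|/n+\lambda$. For a walk from $i\in S$, the probability equals $e_i^T(PAP)^r\mathbf 1$. ∎

### 2.2 Communication and Threat Model

Communication takes place in synchronous rounds. The set $\mathcal N$ of normal nodes consists of those that are never compromised. All other nodes are malicious.

**Assumption 2.** We have $|\mathcal N|\ge\varepsilon n$. The normal nodes know $\mathcal G$ and the parameters of the scheme, and they know which neighbor sent each message.

**Assumption 3.** Malicious nodes may know everything, collude, and send arbitrary messages. Every message is received identically by all neighbors of its sender.

Each message has a prescribed finite format. A missing or malformed message is read as a fixed default, namely the zero string, the empty list or the zero vector. Thus all neighbors of a node read the same message.

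At the start, each node $j$ broadcasts a string $x_j\in\{0,1\}^\ell$. This may be its initial state or a whole sequence of earlier transmissions.

**Definition 4.** A scheme achieves *$(\gamma,\nu)$-agreement* if, in every execution, there is a vector $x^*=(x_j^*)_{j\in\mathcal V}$ with the following properties.

1. Agreement: all but at most $\nu n$ normal nodes output $x^*$.
2. Accuracy: $x_j^*=x_j$ for all but at most $\gamma n$ nodes $j\in\mathcal V$.

We often *relay data along walks*. Node $i$ then holds one entry for each walk from $i$ up to a given length. Its entry for $(i,j)$ is the datum broadcast by $j$. Its entry for $(i,j,\dots,v)$ is what $j$ broadcast as its own entry for $(j,\dots,v)$. An entry is correct if every node of the walk, except possibly the last, is normal. Length two corresponds to the information sets of Yuan and Ishii (2021).

### 2.3 Expansion Condition and the Normal Core

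Throughout Sections 2–4 we use Assumptions 2 and 3 and suppose that
$$0<\varepsilon\le1,\qquad 0<\gamma\le\varepsilon/20,\qquad\lambda\le10^{-5}\varepsilon^2\gamma. \tag{3}$$
We have not optimized the constants. Put
$$\beta=\frac\varepsilon4,\quad\theta=\frac{\beta\gamma}{32},\quad\rho=\frac\theta2,\quad\delta=\frac{\varepsilon\rho}{64},\quad\kappa=\frac\delta6,\quad\eta=\frac\beta{20},$$
$$q=\frac{2\lambda}{\beta^2},\qquad\nu=\frac{10^{10}\lambda^2}{\varepsilon^4\gamma}.$$
Then $\kappa=\varepsilon^2\gamma/98304$, and (3) gives
$$\lambda\le\kappa\le\frac\theta2,\qquad\frac{16\lambda^2}{\varepsilon}\le\frac{\lambda^2}{\kappa}\le\frac{14\lambda^2}{\kappa\eta^2}\le\nu\le\gamma,\qquad\frac{32\lambda^2}{\beta^2}\le q\le\lambda^{1/3}\le\frac14. \tag{4}$$

The relay depth $k$ is the least integer with $q^k\le1/(2n)$. Let $\chi=\log d/\log(1/\lambda)$, so that $1\le\chi\le\log_2d$. We have $1/\beta\le d$ and $k\log d=O(\chi\log n)$.

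**Definition 5.** A *frame* is a pair $K\subset C\subset\mathcal V$ such that $\mu_s(K)\ge\beta$ for all $s\in C$, and $\mu_j(\mathcal V\setminus C)<\theta$ for all $j\in K$.

The next lemma is proved in Appendix A.

**Lemma 6.** *There is a frame $(K^*,C^*)$ with*
$$K^*\subset\mathcal N,\qquad|\mathcal N\setminus K^*|\le\nu n,\qquad|\mathcal V\setminus C^*|\le\nu n/2.$$
*In the subgraph induced by $K^*$, every ball of radius $k$ has more than $\beta n/2$ nodes, and the diameter is at most $2k+1$.*

This frame is used only in the analysis. The nodes do not know it.

## 3 Scheme 1 with Local Testing

### 3.1 Estimation Scheme 1

Suppose that each node $j$ has broadcast a word $W_j$ from a finite set $\Sigma$. A *configuration* is an element of $\Sigma^{\mathcal V}$, and $W=(W_j)$ is the true one. We write $\operatorname{dist}(Y,Y')$ for the fraction of nodes at which two configurations differ.

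**Scheme 1.** Each node lists configurations that explain the data relayed to it, and the nodes pool their lists. They then repeatedly average weights on the pooled configurations, suppressing those that contradict their own observations. Algorithm 1 gives the details.

A malicious node can tailor a false configuration to pass the tests of its own neighbors. Averaging dilutes such a configuration unless many nodes promote it. If many nodes do promote it, then it is tested throughout the network and fails almost everywhere.

### 3.2 Testing Algorithm Design

Suppose that the words have been relayed along all walks of length at most $k+1$. A configuration $Y$ is *plausible* for node $i$ if there is a set $K\ni i$ such that:

- $\mu_j(K)\ge\beta$ for all $j\in K$;
- for every walk $(i=v_0,\dots,v_r)$ with $1\le r\le k+1$ and $v_0,\dots,v_{r-1}\in K$, the entry held by $i$ equals $Y_{v_r}$.

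Let $\varphi$ equal $1$ on $[0,2\kappa]$, equal $0$ on $[3\kappa,1]$, and be linear in between. The *test* of node $i$ is
$$\pi_i(Y)=\varphi\big(\mu_i(\{j:Y_j\ne W_j\})\big).$$
Node $i$ can evaluate this because it has heard the words of its neighbors.

Put $M=2\beta^{-k}d^{2k+2}$, $\tau_0=1/(2\sqrt M)$ and $T=\lceil\log_2(1/\tau_0)\rceil$. A *weight vector* is a vector indexed by configurations with Euclidean norm at most $1$ and at most $M$ nonzero entries. Each nonzero entry must be a power of $1/2$ that is at least $\tau_0(\beta/4)^T$. *Rounding* replaces each entry by the largest permitted value that does not exceed it.

**Algorithm 1** (at node $i$).

1. Relay the words along all walks of length at most $k+1$. Choose a maximal set $\mathcal L_i$ of plausible configurations with pairwise distances greater than $\kappa$.
2. Relay these lists along all walks of length at most $2k+1$, treating a list with more than $2\beta^{-k}$ members as malformed. Let $\mathcal Y_i$ be the union of $\mathcal L_i$ and all received lists.
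3. Let $a_i[0]$ be the rounding of $M^{-1/2}\mathbf 1_{\mathcal Y_i}$. For $t=0,\dots,T-1$, broadcast the weight vector $a_i[t]$ and compute
$$b_i[t](Y)=\pi_i(Y)\,\frac1d\sum_{j\in\mathcal N_i}a_j[t](Y). \tag{5}$$
Obtain $a_i[t+1]$ from $b_i[t]/\|b_i[t]\|$ by setting the entries outside $\mathcal Y_i$ to zero and rounding. If $b_i[t]=0$, use the zero vector.
4. Give each $Y$ the mass $\sum_tb_i[t](Y)^2$. Output a configuration $\widehat W_i$ such that more than half of the total mass lies within distance $3\kappa$ of it. If there is none, output any configuration.

### 3.3 Accuracy of Scheme 1

The following results are proved in Appendix B. The first ensures that normal nodes respect the message formats.

**Lemma 7.** *Every normal node has $|\mathcal L_i|\le2\beta^{-k}$ and $|\mathcal Y_i|\le M$.*

**Theorem 8.** *Under Assumptions 2 and 3 and condition (3), all but at most $\nu n$ normal nodes obtain $\operatorname{dist}(\widehat W_i,W)\le\delta$ in Scheme 1. The scheme takes $O(k\log d)$ rounds, with messages of $n^{O(\chi)}(1+\log|\Sigma|)$ bits.*

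Different nodes may obtain different estimates. Moreover, the attacker may mislead a different set of $\nu n$ nodes each time the scheme is run. Scheme 2 has to overcome both difficulties.

## 4 Scheme 2 with Exact Agreement

### 4.1 Resilient Consensus Scheme 2

**Scheme 2.** The nodes run phases $p=1,\dots,P$, each with three parts.

1. Each node broadcasts a *level-0 message*. In phase 1 this is the initial broadcast $x_j$. In later phases it is prescribed by Algorithm 2.
2. For $r=1,\dots,k$, each node broadcasts its *level-$r$ message*. This is the list of the level-$(r-1)$ messages of its $d$ neighbors in this phase.
3. The *record* of a node consists of its messages of levels $0,\dots,k$ in phases $1,\dots,p$. The nodes run Scheme 1 with the records as words.

Let $W[p]$ be the true configuration of records in phase $p$. The messages of Scheme 1 are not part of the records, so records grow only linearly with $p$.

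### 4.2 Detection Algorithm Design

For a configuration $Y$ of records, let $Y_j^r$ be the sequence of level-$r$ messages of $j$ over all phases in $Y$. For $0\le r<k$, define
$$\Lambda_j^r(Y)=\{h\in\mathcal N_j:\text{the entries for $h$ in }Y_j^{r+1}\text{ differ from }Y_h^r\}.$$
These are the neighbors whose level-$r$ messages $j$ has ever misreported, according to $Y$.

**Definition 9.** Node $j$ is *faithful* in $Y$ if all the sets $\Lambda_j^r(Y)$ are empty. Node $s$ is *supported* in $Y$ if $s\in C$ for some frame $(K,C)$ such that all nodes of $K$ are faithful in $Y$. Node $s$ is *disputed* in phase $p$ if it is supported in some $Y$ with
$$\operatorname{dist}(Y,W[p])\le\rho\qquad\text{and}\qquad Y_s^0\ne W[p]_s^0.$$

A disputed node thus has a false history that is backed by enough apparently faithful nodes. The next lemma shows that the attacker cannot reuse its nodes to dispute everyone in turn.

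**Lemma 10.** *In every execution, at most $\gamma n/2$ nodes are disputed in one or more phases, regardless of the number of phases.*

**Proof:** Write $\Lambda_j^r[p]=\Lambda_j^r(W[p])$. These sets are nondecreasing in $p$. We construct small sets $Z_k,\dots,Z_0$ and show that $Z_0$ contains every disputed node.

*Construction.* Let $Z_k=\emptyset$. Given $Z_{r+1}$, start with $Z=\Gamma_{\beta/4}(Z_{r+1})$ and with all nodes unused and unmarked. Run stages $p=P,P-1,\dots,1$, in this reversed order. In stage $p$, apply the following rules until neither applies.

- If $j$ is unused and $|\Lambda_j^r[p]\setminus Z|\le2\theta d$, declare $j$ used and put one mark on each node of $\Lambda_j^r[p]\setminus Z$.
- If a node outside $Z$ has at least $\beta d/4$ marks, add it to $Z$.

Let $Z_r$ be the final set. At most $2\theta dn$ marks are placed, so at most $8\theta n/\beta=\gamma n/4$ nodes are added. If $|Z_{r+1}|\le\gamma n/2\le\beta n/8$, then Lemma 1(a) bounds the size of the initial set by $64\lambda^2|Z_{r+1}|/\beta^2\le\gamma n/4$. By induction, $|Z_r|\le\gamma n/2$ for all $r$.

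*Containment.* Fix a phase $p$, a configuration $Y$ within distance $\rho$ of $W[p]$, and a frame $(K,C)$ such that all nodes of $K$ are faithful in $Y$. Put
$$X_r=\{s\in C:Y_s^r\ne W[p]_s^r\}.$$
It suffices to prove that $X_0\subset Z_0$.

Fix $r<k$. Let $Z'\subset Z_r$ be the set $Z$ at the end of stage $p$ in the construction of $Z_r$. Put $U=X_r\setminus Z'$ and $U'=X_{r+1}\setminus Z_{r+1}$.

Take $s\in U$ and a neighbor $j\in K\setminus X_{r+1}$ of $s$. Since $K\subset C$, we have $Y_j^{r+1}=W[p]_j^{r+1}$. As $j$ is faithful in $Y$, it follows that
$$\Lambda_j^r[p]=\{h\in\mathcal N_j:Y_h^r\ne W[p]_h^r\}, \tag{6}$$
and this set contains $s$. There are two cases.

(i) Node $j$ is used by the end of stage $p$. Then it was used in a stage $p'\ge p$, when $s\in\Lambda_j^r[p']\setminus Z$, so it marked $s$. Since $s\notin Z'$, fewer than $\beta d/4$ neighbors of $s$ are of this kind.

(ii) Node $j$ is still unused. Then $|\Lambda_j^r[p]\setminus Z'|>2\theta d$. Fewer than $\theta d$ of these nodes lie outside $C$, and by (6) the others lie in $U$. Hence $j\in\Gamma_\theta(U)$.

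Now $s$ has at least $\beta d$ neighbors in $K$. Fewer than $\beta d/4$ of them lie in $Z_{r+1}$, because $s\notin Z'$. Removing these and the nodes of case (i) leaves at least $\beta d/2$ neighbors in $U'\cup\Gamma_\theta(U)$. Therefore
$$U\subset\Gamma_{\beta/2}\big(U'\cup\Gamma_\theta(U)\big).$$

Both $U$ and $U'$ have at most $\rho n=\theta n/2$ nodes. By Lemma 1(a) and (4), $|\Gamma_\theta(U)|\le|U|$. The union above thus has at most $\theta n\le\beta n/4$ nodes, and Lemma 1(a) gives
$$|U|\le\frac{16\lambda^2}{\beta^2}\big(|U'|+|U|\big).$$
By (4), this implies $|U|\le q|U'|$. Hence $|X_r\setminus Z_r|\le q|X_{r+1}\setminus Z_{r+1}|$ for every $r<k$, and $|X_0\setminus Z_0|\le q^kn<1$. ∎

Call a node *reliable* if it lies in $C^*$ and is never disputed. By Lemmas 6 and 10, all but at most $\gamma n$ nodes are reliable. A reliable node need not be normal.

### 4.3 Agreement under Scheme 2

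Let $\mathcal W[p]$ be the set of configurations within distance $\delta$ of $W[p]$. By Theorem 8, all but $\nu n$ normal nodes end phase $p$ with an estimate in $\mathcal W[p]$.

A *score* is a function $y$ from configurations to $[0,1]$. Its *spread* in phase $p$ is the diameter of $y(\mathcal W[p])$. It is *settled* if it is identically $0$ or identically $1$ on $\mathcal W[p]$. A score introduced in one phase is evaluated in later phases by ignoring the later messages. This truncation maps $\mathcal W[p+1]$ into $\mathcal W[p]$, so spreads do not grow and settled scores stay settled.

All scores below are functions fixed in advance. A node always evaluates them on its latest estimate, so being misled in one phase does not affect its evaluations in the next.

Let $L$ be the least power of two greater than $d^{k+1}$. Put $\Delta_0=\varepsilon/16$ and $\Delta_*=\Delta_0/(8L)$, and let $[u]_0^1$ denote the projection of $u$ onto $[0,1]$. To *announce* $y$, node $i$ sends $y(\widehat W_i)$, rounded down to a multiple of $\Delta_*$, as its next level-0 message. We use two operations.

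*Reading.* Consider one bit of the level-0 message of node $s$ in the current phase. Let $\mathcal O$ be the set of configurations in which $s$ is supported and this bit is $0$. The reading of the bit is the score
$$g(Y)=\left[\frac{\operatorname{dist}(Y,\mathcal O)-\delta}{\rho-2\delta}\right]_0^1.$$

*Contraction at scale $\Delta\in[\Delta_*,\Delta_0]$.* All nodes announce $y$ in one phase. Let $z_j(Y)$ be the value announced by $j$ according to $Y$, and define
$$\psi_Y(v)=\Big[1-\frac{2}{\varepsilon n}\,\big|\{j:|z_j(Y)-v|\le2\Delta\}\big|\Big]_0^1,\qquad y^+(Y)=\frac{\int_0^{y(Y)}\psi_Y}{\int_0^1\psi_Y}.$$
The denominator is at least $1-8\Delta/\varepsilon\ge1/2$ for every $Y$. This operation collapses to a point any interval on which many announcements are concentrated.

**Lemma 11.** *(a) A reading has spread at most $\Delta_0$. If $s$ is reliable, the reading is settled at the true bit.*

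*(b) If $y$ has spread at most $\Delta$, then $y^+$ has spread at most $\Delta/2$. If $y$ is settled, then $y^+$ is settled at the same value.*

**Proof:** (a) Two members of $\mathcal W[p]$ are within distance $2\delta$. The spread is therefore at most $2\delta/(\rho-2\delta)\le4\delta/\rho=\Delta_0$.

Let $s$ be reliable. Normal nodes are faithful in $W[p]$, so the frame $(K^*,C^*)$ shows that $s$ is supported in $W[p]$. If the true bit is $0$, then $W[p]\in\mathcal O$, and $g=0$ on $\mathcal W[p]$. If it is $1$, then $\operatorname{dist}(W[p],\mathcal O)>\rho$ because $s$ is not disputed, and $g=1$ on $\mathcal W[p]$.

(b) Let the announcement take place in phase $p+1$, and let $I$ be the smallest interval containing $y(\mathcal W[p])$. At least $(\varepsilon-\nu)n$ normal nodes announce a value within $2\Delta$ of every point of $I$. A configuration $Y\in\mathcal W[p+1]$ alters at most $\delta n$ of these values, and $\varepsilon-\nu-\delta\ge\varepsilon/2$. Hence $\psi_Y=0$ on $I$. Since $y(Y)\in I$, the numerator of $y^+(Y)$ equals $\int_0^u\psi_Y$ for one fixed $u\in I$.

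Any $Y,Y'\in\mathcal W[p+1]$ differ at no more than $2\delta n$ nodes, so
$$\int_0^1|\psi_Y-\psi_{Y'}|\le\frac2{\varepsilon n}\cdot2\delta n\cdot8\Delta=\frac{32\delta\Delta}{\varepsilon}.$$
This bounds the change in both the numerator and the denominator. The denominators are at least $1/2$ and the ratios are at most $1$. Thus
$$|y^+(Y)-y^+(Y')|\le128\delta\Delta/\varepsilon=2\rho\Delta\le\Delta/2.$$
Finally, $y(Y)\in\{0,1\}$ implies $y^+(Y)=y(Y)$. ∎

To *sharpen* a score, we contract it successively at the scales $\Delta_0,\Delta_0/2,\dots,2\Delta_*$. This takes $\log_2(8L)$ phases and reduces a spread of at most $\Delta_0$ to at most $\Delta_*$. We also divide $[1/4,3/4)$ into $L$ equal half-open cells, numbered $0,\dots,L-1$ from the left.

**Algorithm 2** (run in parallel for each of the $n\ell$ bits of $x_1,\dots,x_n$).

Let $y$ be the reading of the bit in phase 1. For each leader $s=1,\dots,n$, perform the following steps.

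1. Sharpen $y$.
2. All nodes announce $y$. The leader's messages of levels $0,\dots,k$ in this phase contain at most $d^{k+1}<L$ values for $y$. It chooses a cell containing none of them.
3. In the next phase, the leader sends the $\log_2L$ binary digits of the cell number as its level-0 message, and the other nodes send zeros. Let $g_b$ be the reading of the digit of weight $2^b$. Sharpen all the $g_b$ in parallel.
4. Put
$$\hat c=\frac14+\frac1{2L}\Big(\frac12+\sum_b2^bg_b\Big),$$
and replace $y$ by $\big[\tfrac12+4L(y-\hat c)\big]_0^1$.

After the last phase, node $i$ outputs $1$ for this bit if $y(\widehat W_i)\ge1/2$, and $0$ otherwise.

We can now state our main result.

**Theorem 12.** *Let $\mathcal G$ be a $d$-regular graph satisfying (3), and suppose that Assumptions 2 and 3 hold.*

*(a) Scheme 2 achieves $(\gamma,\nu)$-agreement with $\nu=10^{10}\lambda^2/(\varepsilon^4\gamma)\le\gamma$.*

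*(b) It is deterministic and takes $O(\chi^2n\log^2n)$ rounds, with messages of $\ell n^{O(\chi)}$ bits, where $\chi=\log d/\log(1/\lambda)$.*

**Proof:** (a) Fix one bit and its score $y$. We establish three facts.

*Each leader's turn starts with spread at most $\Delta_0$.* For the first turn this is Lemma 11(a). After sharpening, $y$ and every $g_b$ have spread at most $\Delta_*$, so $\hat c$ has spread at most $\Delta_*/2$. The score produced in step 4 then has spread at most $6L\Delta_*\le\Delta_0$. This holds whatever the leader does.

*A settled score keeps its value.* For sharpening, this is Lemma 11(b). For step 4, it follows from $\hat c\in[1/4,3/4]$.

*Some leader settles the score.* Since $|K^*|\ge(\varepsilon-\nu)n>\gamma n/2$, Lemma 10 provides a reliable node $s\in K^*$. Consider its turn, and let $p$ be the last phase of step 1.

By Lemma 6, the ball of radius $k$ around $s$ in $K^*$ has more than $\beta n/2>\nu n$ nodes. One of them therefore has an estimate in $\mathcal W[p]$. The value $z$ that it announces is within $2\Delta_*$ of every point of $y(\mathcal W[p])$. This value reaches $s$ along a walk of normal nodes, so it is among the values considered in step 2. The midpoint $c$ of the chosen cell thus satisfies $|c-z|\ge1/(4L)$.

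Because $s$ is reliable, the scores $g_b$ are settled at the true digits. At the end of step 3, on all configurations within distance $\delta$ of the true one, we therefore have $\hat c=c$. As $2\Delta_*\le1/(8L)$, the difference $y-c$ has constant sign and modulus at least $1/(8L)$ on these configurations. Step 4 then produces a settled score.

All $n\ell$ scores are consequently settled at the end. Let $x^*$ consist of their values. Every normal node with a final estimate in $\mathcal W[P]$ outputs $x^*$, which proves agreement. If $j$ is reliable, its scores are settled at the bits of $x_j$ from phase 1 onward. Hence $x_j^*=x_j$, which proves accuracy.

(b) There are $P=O(n\log L)=O(nk\log d)$ phases, each of $O(k\log d)$ rounds. A level-0 message has $O(n\ell k\log d)$ bits, and a record contains at most $Pd^{k+1}$ such messages. A record therefore has $\ell n^{O(\chi)}$ bits. The bounds follow from Theorem 8 and $k\log d=O(\chi\log n)$. ∎

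### 4.4 Discussion

We first derive consensus on a scalar. Let the states belong to a finite set of reals, encoded by nonzero $\ell$-bit strings. All other strings are invalid. Let $\mathcal S$ be the smallest interval containing the valid initial states broadcast by all nodes. This is the safety interval of Yuan and Ishii (2021).

Each normal node keeps its initial state until Scheme 2 ends. It then takes the lower median of the valid entries of its output, or its own state if there are none. Finally, it projects this number onto the interval spanned by its own and its neighbors' valid initial states.

**Corollary 13.** *Under the hypotheses of Theorem 12, the state of every normal node stays in $\mathcal S$, and all but at most $2\nu n$ normal nodes end with the same state.*

**Proof:** Safety follows from the projection. Let $\xi$ be the lower median of the valid entries of $x^*$, of which there are at least $(\varepsilon-\gamma)n$. At least $(\varepsilon-\gamma)n/2-\gamma n\ge\varepsilon n/4$ nodes truly broadcast a valid state that is at least $\xi$. The same holds for states that are at most $\xi$. By Lemma 1(b), all but $8\lambda^2n/\varepsilon\le\nu n$ nodes have neighbors of both kinds. At such nodes the projection leaves $\xi$ unchanged. ∎

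A majority that is malicious from the outset can choose the median through its initial broadcasts. Theorem 12 gives more than the corollary, since $x^*$ also contains the individual states of all but $\gamma n$ normal nodes.

The theorem also provides an approximate form of detection share without trusted agents. Suppose that the nodes have run a two-hop scheme for a finite time, and let $x_j$ be the sequence of information sets that $j$ broadcast. Say that $j$ *breaks the rule* if its states do not follow from the data in its own information sets. Each node now runs Scheme 2. It flags $j$ if, according to its output, $j$ breaks the rule or misreports the states of at least $2\gamma d$ neighbors.

**Corollary 14.** *Under the hypotheses of Theorem 12, all but at most $\nu n$ normal nodes flag the same set. Apart from at most $2\gamma n$ exceptions, this set contains no normal node, and it contains every node that broke the rule or misreported at least $4\gamma d$ neighbors.*

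**Proof:** Let $E=\{j:x_j^*\ne x_j\}$. By Lemma 1(a), $|\Gamma_{2\gamma}(E)|\le\lambda^2n/\gamma\le\gamma n$. For $j\notin E\cup\Gamma_{2\gamma}(E)$, the entry $x_j^*$ is correct. Moreover, the apparent and true numbers of neighbors misreported by $j$ differ by less than $2\gamma d$. ∎

## 5 Application to Large Sparse Networks

For fixed $d\ge3$ and any $\zeta>0$, a uniformly random $d$-regular graph has $d\lambda\le2\sqrt{d-1}+\zeta$ with probability tending to one as $n\to\infty$ (Friedman, 2008). In particular, $\lambda\le3/\sqrt d$ with such probability. Substituting this into Theorem 12 gives the following.

**Corollary 15.** *Fix $0<\varepsilon\le1$, $0<\gamma\le\varepsilon/20$ and $d\ge9\cdot10^{10}\varepsilon^{-4}\gamma^{-2}$. With probability tending to one, a random $d$-regular graph has the following property. Under Assumptions 2 and 3, against every set of at most $(1-\varepsilon)n$ malicious nodes, Scheme 2 achieves $(\gamma,\nu)$-agreement with $\nu=O(1/(\varepsilon^4\gamma d))$. It takes $O(n\log^2n)$ rounds, with messages of $\ell n^{O(1)}$ bits.*

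For example, a degree independent of $n$ suffices when 99% of the nodes are malicious, even if the attacker selects them after seeing the graph.

Taking $\gamma=\varepsilon/20$ in Corollary 13 leaves $O(n/(\varepsilon^5d))$ normal nodes outside the consensus. For fixed $\varepsilon\le7/8$ and large $n$, the next result shows that this is optimal up to a factor $O(\log d)$. It allows unlimited time, communication and computation. The proof is in Appendix C.

**Proposition 16.** *Consider a deterministic scheme on an undirected graph of maximum degree $d\ge2$, with initial states in $\{0,1\}$, and let $m\ge0$ be an integer. Suppose that, in every execution with at most $n/8$ malicious nodes, all but at most $m$ normal nodes converge to a common value in $\mathcal S$. Then*
$$2m+1>\frac{n}{8(d+1)(\lceil\log_4d\rceil+2)}.$$

## 6 Conclusions

Under local broadcast, sufficiently good expanders of bounded degree support exact almost-everywhere agreement against any fixed fraction of malicious nodes below one. Two properties replace majority voting. The neighborhood of a typical node is a representative sample of what the network has broadcast, and the attacker can dispute the histories of only a few nodes over an entire execution.

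Our schemes use the global topology, and they evaluate plausibility, estimates and readings by exhaustive search. We leave open whether the same guarantee is possible with polynomial local computation or with only local knowledge of the graph. The best dependence of the degree on $\varepsilon$ is also open.

## Appendix A. Proof of Lemma 6

Start with $K=\mathcal N$ and $C=\mathcal V$. Apply the following rules one node at a time, for as long as possible.

- Remove from both $C$ and $K$ a node $s\in C$ with $\mu_s(K)<\beta$.
- Remove from $K$ a node $j$ with $\mu_j(\mathcal V\setminus C)\ge\theta$.

Suppose that $|K|\ge\varepsilon n/2$ before some step. Every node removed from $C$ up to and including this step has $\mu_s(K)<\varepsilon/4$ for this $K$. By Lemma 1(b), after the step we have $|\mathcal V\setminus C|\le8\lambda^2n/\varepsilon\le\theta n/2$.

The nodes removed by the second rule lie in $\Gamma_\theta(\mathcal V\setminus C)$. By Lemma 1(a), there are at most $|\mathcal V\setminus C|$ of them. Thus $|\mathcal N\setminus K|\le16\lambda^2n/\varepsilon\le\nu n$, and $|K|\ge\varepsilon n/2$ still holds. The final pair $(K^*,C^*)$ is a frame with the stated sizes.

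Let $B_r$ be the ball of radius $r$ around a node in the subgraph induced by $K^*$. Then $B_r\subset\Gamma_\beta(B_{r+1})$. If $|B_k|\le\beta n/2$, Lemma 1(a) gives
$$1=|B_0|\le(4\lambda^2/\beta^2)^k|B_k|\le q^kn<1,$$
a contradiction. Hence $|B_k|>\beta n/2$. By Lemma 1(b), at most $2\lambda^2n/\beta<\beta n/2$ nodes have no neighbor in $B_k$. Any two balls of radius $k$ are therefore joined by an edge, and the diameter is at most $2k+1$. ∎

## Appendix B. Proofs of Lemma 7 and Theorem 8

**Proof of Lemma 7.** For each $Y\in\mathcal L_i$, choose a set $K_Y$ witnessing its plausibility. Let $E_Y$ be the event that a random walk of length $k$ from $i$ stays in $K_Y$. Then $\Pr(E_Y)\ge\beta^k$.

Let $Y,Y'\in\mathcal L_i$ be distinct, and let $D$ be the set where they differ, so that $|D|>\kappa n$. Consider a walk in $E_Y\cap E_{Y'}$, and extend any prefix of it by one neighbor $h$. The entry for the extended walk equals both $Y_h$ and $Y'_h$. The original walk therefore visits only nodes with no neighbor in $D$. By Lemma 1(b), there are at most $\lambda^2n/\kappa\le\lambda n$ such nodes. Lemma 1(c) gives
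$$\Pr(E_Y\cap E_{Y'})\le\sqrt n(2\lambda)^k=\sqrt n\,q^k\beta^{2k}\le\beta^{2k}/2.$$

Let $X$ count the events $E_Y$ that occur, and put $e=\mathbb EX\ge|\mathcal L_i|\beta^k$. Then
$$e^2\le\mathbb EX^2\le e+|\mathcal L_i|^2\beta^{2k}/2\le e+e^2/2.$$
Hence $e\le2$, and $|\mathcal L_i|\le2\beta^{-k}$. There are at most $d^{2k+2}$ walks of length at most $2k+1$ from $i$, so $|\mathcal Y_i|\le M$. ∎

**Proof of Theorem 8.** The proof has four steps.

*A common candidate.* For any $v\in K^*$, the configuration $W$ is plausible with witness $K^*$. By maximality, $\mathcal L_v$ contains some $Y^*$ with $\operatorname{dist}(Y^*,W)\le\kappa$. Fix one such $v$ and $Y^*$. By Lemmas 6 and 7, $Y^*\in\mathcal Y_i$ for every $i\in K^*$.

*Comparison with a global test.* Let $\bar a[t]$ be the mean of the weight vectors of all $n$ nodes, as read by their neighbors. Then $\|\bar a[t]\|\le1$. Put
$$\pi(Y)=\varphi(\operatorname{dist}(Y,W)),\qquad b[t](Y)=\pi(Y)\,\bar a[t](Y).$$
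For the analysis, define $b_i[t]$ by (5) for malicious $i$ as well.

For every $Y$ we have
$$\sum_i(\pi_i(Y)-\pi(Y))^2\le6\lambda^2n/\kappa.$$
If $\operatorname{dist}(Y,W)\le6\kappa$, this follows from (2), because $\varphi$ is $1/\kappa$-Lipschitz. Otherwise $\pi(Y)=0$, and it follows from Lemma 1(b) with $\alpha=6\kappa$. Combining this bound with (1) and $0\le\pi_i\le1$, we obtain
$$\sum_i\|b_i[t]-b[t]\|^2\le2\lambda^2n+2\sum_Y\bar a[t](Y)^2\,\frac{6\lambda^2n}{\kappa}\le\frac{14\lambda^2n}{\kappa}\le\nu\eta^2n. \tag{7}$$

*The vectors $b[t]$ are large on average.* Define
$$\tau_{t+1}=\frac{\beta\tau_t}{2(\|b[t]\|+\eta)},$$
so that $\tau_t\ge\tau_0(\beta/4)^t$. Let $S_t$ be the set of normal nodes with $a_i[t](Y^*)\ge\tau_t$. We claim that $|S_t|\ge\varepsilon n/2$ for all $t\le T$. This holds for $t=0$, since $K^*\subset S_0$.

Suppose that it holds for $t$. Each of the following conditions fails for at most $\nu n$ normal nodes:

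- $i\in K^*$, by Lemma 6;
- $\pi_i(Y^*)=1$, by Lemma 1(a) with $\alpha=2\kappa$;
- $\mu_i(S_t)\ge\beta$, by Lemma 1(b);
- $\|b_i[t]-b[t]\|\le\eta$, by (7).

All weights are nonnegative, so a node meeting the four conditions has $b_i[t](Y^*)\ge\beta\tau_t$. Its normalized entry at $Y^*$ is then at least $2\tau_{t+1}$. Since $Y^*\in\mathcal Y_i$, this entry is kept, and after rounding it is at least $\tau_{t+1}$. Hence $|S_{t+1}|\ge(\varepsilon-4\nu)n\ge\varepsilon n/2$, which proves the claim.

In particular $S_T$ is nonempty, so $\tau_T\le1$. Using $\tau_0\ge2^{-T}$, we get
$$\prod_{t<T}(\|b[t]\|+\eta)\ge\tau_0(\beta/2)^T\ge(\beta/4)^T=(5\eta)^T.$$
By the inequality of arithmetic and geometric means, the average of $\|b[t]\|$ is at least $4\eta$. The concatenated vector $B=(b[0],\dots,b[T-1])$ therefore has norm at least $4\eta\sqrt T$.

*The output.* Call $Y$ *near* if $\operatorname{dist}(Y,W)\le3\kappa$. The vector $B$ vanishes outside the near configurations. Put $B_i=(b_i[0],\dots,b_i[T-1])$. Summing (7) over $t$ shows that $\|B_i-B\|\le\eta\sqrt T$ for all but at most $\nu n$ nodes.

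For such a node, the part of $B_i$ on near configurations has norm at least $3\eta\sqrt T$, and the rest has norm at most $\eta\sqrt T$. More than half of the mass in step 4 is thus near, so $W$ itself is a permitted output. For any permitted output $\widehat W_i$, the balls of radius $3\kappa$ around $\widehat W_i$ and $W$ each carry more than half of the mass. They intersect, and hence $\operatorname{dist}(\widehat W_i,W)\le6\kappa=\delta$.

Finally, the scheme takes $O(k+T)=O(k\log d)$ rounds. Each message holds at most $M=n^{O(\chi)}$ words or configurations, and each weight is specified by an exponent of size $O(T\log d)$. This gives the bound on the message length. ∎

## Appendix C. Proof of Proposition 16

Put $t=\lceil\log_4d\rceil+2$. Select each node independently with probability $1/(4(d+1))$. Discard a selected node if it has a selected neighbor, or if one of its neighbors has at least $t$ selected neighbors.

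Given that a node is selected, it is discarded with probability at most $1/4+d\,4^{-(t-1)}\le1/2$. Hence there is an independent set $B$ with $|B|\ge n/(8(d+1))$ such that every node has fewer than $t$ neighbors in $B$.

Suppose that the claimed inequality fails. Then $B$ contains disjoint sets $B_1,\dots,B_t$, each of size $2m+1$. Make all neighbors of these sets malicious. There are at most $dt(2m+1)\le n/8$ of them. Let them broadcast their initial states and then stay silent. For $x\in\{0,1\}^n$, let $v(x)$ be the consensus value in the resulting execution.

The trajectories in $B_a$ depend only on the initial states of $B_a$ and its neighbors. At least $m+1$ of its $2m+1$ nodes converge to $v(x)$. So, for each $a$, the value $v(x)$ depends only on those initial states.

Every node lies outside $B_a$ and its neighborhood for some $a$. For a node of $B$, this follows from independence and $t\ge2$. For any other node, it follows because the node has fewer than $t$ neighbors in $B$. Changing one coordinate of $x$ therefore never changes $v(x)$, and $v$ is constant. But $v(x)\in\mathcal S$ forces $v(0,\dots,0)=0$ and $v(1,\dots,1)=1$, a contradiction. ∎
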